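# Sharp Linear Rates per Projection for Lipschitz Strongly Monotone and Strongly Pseudomonotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities with an $L$-Lipschitz operator in an infinite dimensional Hilbert space, when the feasible set is accessible only through its metric projection. For $\kappa$-strongly monotone operators with $\kappa<L$, the smallest worst-case relative error of a deterministic method after $N$ projections is shown to be exactly $((L-\kappa)/(L+\kappa))^{N/2}$, even if the operator is known in full. For $\kappa$-strongly pseudomonotone operators, the best contraction factor that one projection can guarantee at every iteration is exactly $(\sqrt{L^2+\kappa^2}-\kappa)/L$. In that class, relative accuracy $\varepsilon$ takes $\lceil (L/\kappa)\ln(1/\varepsilon)\rceil$ projections, to within one, provided that $L/\kappa\ge\max\{2,\ln(1/\varepsilon)\}$. For the larger quasi-strongly monotone class, we also determine the optimal number of operator evaluations to within one. Finally, with a safeguard and suitable parameters, the self-adaptive subgradient extragradient method of Thong and Vuong comes arbitrarily close to these leading constants as $L/\kappa\to\infty$.

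**Key words:** Projection complexity; subgradient extragradient method; projection and contraction method; variational inequality problem; strongly pseudomonotone mapping.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is $L$-Lipschitz continuous. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Projecting onto $C$ is often the expensive part of solving (1). The extragradient method [9] does so twice per iteration. Tseng's method [18], the projection and contraction method [7] and the subgradient extragradient method [3] use one projection and two evaluations of $A$. Building on [4], Thong and Vuong [17] combined the last two methods with an adaptive stepsize. When $A$ is $\kappa$-strongly pseudomonotone on $C$, they proved Q-linear convergence with a factor of the form $1-O(\kappa^2/L^2)$ [17, Theorem 3.2]. We ask how far this theorem can be improved, for their method or for any other method with one projection per iteration.

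The standard lower bounds for this type of problem [2, 8, 21] have order $(L/\kappa)\ln(1/\varepsilon)$ and charge for applications of the operator. For linear unconstrained problems the leading constant is $3\sqrt3/4$ [16]. Such bounds allow the possibility that more work on $A$ saves projections. Recent work gives lower bounds for methods that replace projections by quadratic programs [20], and sharp stepsizes for particular splittings [15]. Exact minimax values are known for smooth strongly convex minimization [5] and for fixed point iterations [14]. We are not aware of an earlier exact value for the number of projections needed to solve (1).

Our results assume $0<\kappa<L$. Unless stated otherwise, the lower bounds concern deterministic methods in infinite dimension that access $C$ only through projections.

1. For strongly monotone problems, the optimal relative error after $N$ projections is exactly $((L-\kappa)/(L+\kappa))^{N/2}$. Two evaluations per projection attain it, and complete knowledge of $A$ does not improve it. In high dimension, randomization does not improve it in mean square.
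2. Under the hypotheses of [17, Theorem 3.2], the best Q-linear factor valid from the first iteration is exactly $(\sqrt{L^2+\kappa^2}-\kappa)/L$. The optimal number of projections is determined to within one when $L/\kappa\ge\max\{2,\ln(1/\varepsilon)\}$.
3. For quasi-strongly monotone problems, we determine the optimal number of projections exactly and that of evaluations to within one. For large $L/\kappa$ they are about $(L/\kappa)\ln(1/\varepsilon)$ and $2(L/\kappa)\ln(1/\varepsilon)$.
4. The method of [17], with parameters $\gamma,\mu$ and initial stepsize at least $\mu/L$, has Q-linear factor at most $1-\frac{\gamma\mu}{1+\mu}\frac{\kappa}{L}+O(\kappa^2/L^2)$. Its leading constants approach both optimal values as $\gamma\to2$ and $\mu\to1$.

The main contribution is the lower bounds. They use the resisting oracle of Nemirovsky and Yudin [13]. To count projections, we build a chain whose links belong alternately to a fixed, known rotation and to the unknown set $C$. A similar alternation between summands appears in [19].

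The matching methods are essentially known. Algorithm 3.1 is a limiting case of the variant of Tseng's method due to Alves and Svaiter [1], and the factor in item 1 also occurs in Giselsson's analysis of Douglas–Rachford splitting [6]. Algorithm 3.2 is the method of [10, 11] with tuned parameters.

Section 2 fixes the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains illustrations, and Section 6 states what remains open.

## 2 Preliminaries

Fix $0<\kappa<L$ and put $k=\kappa/L$ and $\beta=\sqrt{L^2-\kappa^2}$. For $c\ge0$, the number $\omega(c)=\sqrt{1+c^2}-c=e^{-\operatorname{arsinh}c}$ satisfies

$$1-\omega(c)^2=2c\,\omega(c).\tag{2}$$

We shall need the three factors

$$q_0=\omega(\kappa/\beta)=\sqrt{\frac{L-\kappa}{L+\kappa}}=e^{-\operatorname{artanh}k},\qquad q_1=\omega(k),\qquad q_2=\omega(k/2).$$

**Definition 2.1.** *Let $A$ be $L$-Lipschitz on $H$ and let (1) have a solution $x^*$. The problem belongs to*

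1. *the strongly monotone class $\mathcal M$ if $\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in H$;*
2. *the strongly pseudomonotone class $\mathcal P$ if, for all $x,y\in C$,*
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\kappa\|x-y\|^2;$$
3. *the quasi-strongly monotone class $\mathcal Q$ if*
$$\langle Ax,x-x^*\rangle\ge\kappa\|x-x^*\|^2\quad\forall x\in C.\tag{3}$$

We have $\mathcal M\subset\mathcal P\subset\mathcal Q$, and (3) makes the solution unique. Theorem 3.2 of [17] is stated for $\mathcal P$, and its rate estimate uses strong pseudomonotonicity only through (3).

A *method* receives $L$, $\kappa$ and a starting point $u_0$. It learns about $C$ only by submitting points $z$ and receiving the projections $P_Cz$. Each submitted point, and the output $\hat x$, is an arbitrary function of the information received so far. Thus memory, inertia and projections onto constructed half-spaces cost nothing. The method has *accuracy $\varepsilon$* on a class if

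$$\|\hat x-x^*\|\le\varepsilon\|u_0-x^*\|$$

for every problem in the class and every $u_0$.

**Definition 2.2.** *Let $\mathcal K$ be one of the three classes and let $\varepsilon\in(0,1)$.*

1. *Suppose that $A$ is given to the method in full. Then $E_N(\mathcal K)$ is the infimum of the accuracies attainable with $N$ projections, and $N_{\mathcal K}(\varepsilon)$ is the least number of projections that gives accuracy $\varepsilon$.*
2. *Suppose that $A$ is accessible only by evaluation. Then $M_{\mathcal K}(\varepsilon)$ is the least number of evaluations that gives accuracy $\varepsilon$, with any finite budget of projections.*

We recall the method to be analysed.

**Algorithm 2.1.** ([17, Algorithm 3.1])

**Initialization:** *Choose $\tau_0>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$ and $u_0\in H$.*

**Step 1.** *Set $v_n=P_C(u_n-\tau_nAu_n)$. If $u_n=v_n$ or $Av_n=0$, return the solution $v_n$.*

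**Step 2.** *Set $u_{n+1}=P_{T_n}(u_n-\gamma\tau_n\eta_nAv_n)$, where*

$$T_n=\{x:\langle u_n-\tau_nAu_n-v_n,x-v_n\rangle\le0\},\qquad d_n=u_n-v_n-\tau_n(Au_n-Av_n),$$

*and $\eta_n=\langle u_n-v_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$.*

**Step 3.** *Let $\mu_n=\tau_n\|Au_n-Av_n\|/\|u_n-v_n\|$. Set $\tau_{n+1}=\tau_n\mu/\mu_n$ if $\mu_n>\mu$, and $\tau_{n+1}=\tau_n$ otherwise.*

The *safeguarded* version uses $\max\{\eta_n,0\}$ in place of $\eta_n$.

Recall that a point $v\in C$ equals $P_Cz$ exactly when $\langle z-v,x-v\rangle\le0$ for all $x\in C$. The following completion of the square goes back to [1].

**Lemma 2.1.** *Let $\tau,q>0$ satisfy $q^{-2}=1+2\tau\kappa$. Let $u,h\in H$ and $v\in C$ satisfy $\langle u-v-h-\tau Av,x-v\rangle\le0$ for all $x\in C$. Then, for all $x\in C$,*

$$\|u-x\|^2\ge q^{-2}\|v+q^2h-x\|^2+\|u-v\|^2-q^2\|h\|^2+2\tau\big(\langle Av,v-x\rangle-\kappa\|v-x\|^2\big).$$

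**Proof:** Put $y=v-x$. The hypothesis gives

$$\|u-x\|^2=\|y\|^2+2\langle u-v,y\rangle+\|u-v\|^2\ge\|y\|^2+2\langle h+\tau Av,y\rangle+\|u-v\|^2.$$

Now use $q^{-2}\|y+q^2h\|^2=(1+2\tau\kappa)\|y\|^2+2\langle h,y\rangle+q^2\|h\|^2$. □

## 3 Linear Convergence Analysis

We begin with two methods that use $L$ and $\kappa$.

**Algorithm 3.1.**

**Initialization:** *Take $(s,\ell,q)=(\kappa,\beta,q_0)$ for $\mathcal M$ and $(s,\ell,q)=(0,L,q_1)$ for $\mathcal Q$. Put $B=A-sI$ and $\tau=1/(q\ell)$.*

**Iterative Steps:** *Compute*

$$v_n=P_C\Big(\frac{u_n-\tau Bu_n}{1+\tau s}\Big),\qquad u_{n+1}=v_n+q^2\tau(Bu_n-Bv_n).$$

**Algorithm 3.2.**

**Initialization:** *Put $v_0=u_0$ and $\tau=1/(2q_2L)$.*

**Iterative Steps:** *Compute*

$$v_{n+1}=P_C(u_n-\tau Av_n),\qquad u_{n+1}=v_{n+1}+q_2^2\tau(Av_n-Av_{n+1}).$$

**Theorem 3.1.** *Algorithm 3.1 satisfies $\|u_{n+1}-x^*\|\le q\|u_n-x^*\|$ for all $n\ge0$, with $q=q_0$ on $\mathcal M$ and $q=q_1$ on $\mathcal Q$. On $\mathcal Q$, Algorithm 3.2 satisfies $\|u_n-x^*\|\le q_2^n\|u_0-x^*\|$, and it computes $u_n$ with $n$ projections and $n+1$ evaluations.*

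**Proof:** In Algorithm 3.1 the operator $B$ is $\ell$-Lipschitz. For $\mathcal M$ this follows from

$$\|Bx-By\|^2=\|Ax-Ay\|^2-2\kappa\langle Ax-Ay,x-y\rangle+\kappa^2\|x-y\|^2\le\beta^2\|x-y\|^2.$$

By (2), $q^{-2}=1+2\tau\kappa$. With $h=\tau(Bu_n-Bv_n)$ we have

$$u_n-v_n-h-\tau Av_n=u_n-\tau Bu_n-(1+\tau s)v_n,$$

so Lemma 2.1 applies. Take $x=x^*$ and use (3) and $q\|h\|\le\|u_n-v_n\|$. This proves the first claim.

For Algorithm 3.2, apply Lemma 2.1 with $q=q_2$, $u=u_n$, $v=v_{n+1}$ and $h=\tau(Av_n-Av_{n+1})$. By (3),

$$\|u_n-x^*\|^2\ge q_2^{-2}\|u_{n+1}-x^*\|^2+\|u_n-v_{n+1}\|^2-q_2^2\|h\|^2.$$

Lipschitz continuity gives

$$2q_2^2\|h\|^2\le\tfrac12\|v_{n+1}-v_n\|^2\le\|u_n-v_{n+1}\|^2+\|u_n-v_n\|^2.$$

Since $q_2^2\|h\|^2=q_2^{-2}\|u_{n+1}-v_{n+1}\|^2$, it follows that

$$\|u_{n+1}-x^*\|^2+\|u_{n+1}-v_{n+1}\|^2\le q_2^2\big(\|u_n-x^*\|^2+\|u_n-v_n\|^2\big).$$

The second claim follows because $v_0=u_0$. □

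We turn to Algorithm 2.1, whose iterations use neither $L$ nor $\kappa$.

**Theorem 3.2.** *Let the problem belong to $\mathcal Q$, let $\tau_0\ge\mu/L$, and put*

$$K=\frac{1+\mu}{\gamma\mu}\,\frac L\kappa+\frac{2}{\gamma(2-\gamma)(1-\mu)},\qquad m=\frac{2\ln(\tau_0L/\mu)}{\ln(1/\mu)}.$$

*Until it terminates, Algorithm 2.1 satisfies $\|u_{n+1}-x^*\|\le e^{-1/K}\|u_n-x^*\|$ for all but at most $m$ indices $n$. Every iterate of the safeguarded version satisfies*

$$\|u_n-x^*\|\le e^{-(n-m)/K}\|u_0-x^*\|.\tag{4}$$

*On $\mathcal M$, the numerator $1+\mu$ in $K$ may be replaced by $1+\mu^2$.*

**Proof:** **Step 1.** Suppose that $\eta_n>0$. Since $x^*\in C\subset T_n$, the projection inequality gives

$$\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\|u_n-u_{n+1}\|^2-2\gamma\eta_n\tau_n\langle Av_n,u_{n+1}-x^*\rangle.$$

Since $u_{n+1}\in T_n$,

$$\tau_n\langle Av_n,u_{n+1}-v_n\rangle\ge\langle d_n,u_{n+1}-v_n\rangle=\eta_n\|d_n\|^2-\langle d_n,u_n-u_{n+1}\rangle.$$

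We combine these inequalities and complete the square as in [17, Lemma 3.2], but keep the term supplied by (3):

$$\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\gamma(2-\gamma)\eta_n^2\|d_n\|^2-2\gamma\eta_n\tau_n\kappa\|v_n-x^*\|^2.\tag{5}$$

If the step length used is zero, then $u_{n+1}=P_{T_n}u_n$. Hence no safeguarded step increases the distance to $x^*$.

**Step 2.** By induction, $\tau_n\ge\mu/L$. Each index with $\mu_n>\sqrt\mu$ has $\tau_{n+1}<\sqrt\mu\,\tau_n$, so there are at most $m$ such indices.

Consider any other index and put $\nu=\max\{\mu,\mu_n\}$. Then $\nu\le\sqrt\mu$ and $\tau_n\ge\nu/L$. Write $r=u_n-v_n$ and $h=r-d_n$, so that $\|h\|\le\nu\|r\|$ and $d_n\ne0$. We have

$$(1+\nu)\langle r,d_n\rangle-\|d_n\|^2=\nu\|r\|^2+(1-\nu)\langle r,h\rangle-\|h\|^2\ge0.$$

Therefore

$$\eta_n\tau_n\ge\frac{\nu}{(1+\nu)L}\ge\frac{\mu}{(1+\mu)L}.$$

On $\mathcal M$ we also have $\langle r,h\rangle\ge0$. The same identity with $\nu^2$ in place of $\nu$ then gives $\eta_n\ge1/(1+\nu^2)$, and hence $\eta_n\tau_n\ge\mu/((1+\mu^2)L)$. In both cases

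$$\eta_n^2\|d_n\|^2=\|r\|^2-\operatorname{dist}(r,\mathbb Rd_n)^2\ge\|r\|^2-\|h\|^2\ge(1-\mu)\|r\|^2.$$

**Step 3.** Let $a=\gamma(2-\gamma)(1-\mu)$ and $b=2\gamma\mu k/(1+\mu)$, with $1+\mu^2$ in place of $1+\mu$ on $\mathcal M$. The decrease in (5) is at least

$$a\|u_n-v_n\|^2+b\|v_n-x^*\|^2\ge\frac{\|u_n-x^*\|^2}{1/a+1/b}=\frac2K\|u_n-x^*\|^2.$$

Since $1-2/K\le e^{-2/K}$, all the claims follow. □

## 4 Lower Bound Analysis

In this section $u_0=0$, and $H$ is infinite dimensional except in Theorem 4.4. Pairing the vectors of an orthonormal basis gives a linear isometry $J$ with $J^*=-J$ and $J^2=-I$. We fix $J$ once and for all. Call a family $(e_j)$ *$J$-orthonormal* if the vectors $e_j$ and $Je_j$ together are orthonormal.

Let $N\in\{1,2,\dots\}\cup\{\infty\}$ and $\theta>0$. For $1\le j\le N$, let $I_j\subset\mathbb R$ be a closed interval containing $0$, possibly unbounded. All indices are finite, and terms with index $N$ are absent when $N=\infty$. Given a $J$-orthonormal family $(e_j)_{0\le j\le N}$, define

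$$f_j=Je_{j-1}+e_j\quad(1\le j<N),\qquad f_N=Je_{N-1}+\theta e_N,$$

$$C=\Big\{e_0+\sum_{j=1}^Nt_jf_j\ :\ t_j\in I_j,\ \sum_j t_j^2<\infty\Big\}.\tag{6}$$

The vectors $e_0,f_1,f_2,\dots$ are mutually orthogonal. Hence $C$ is closed and convex, and

$$P_Cz=e_0+\sum_{j=1}^NP_{I_j}\Big(\frac{\langle z,f_j\rangle}{\|f_j\|^2}\Big)f_j.\tag{7}$$

**Lemma 4.1.** *Fix $A$, $N$, $\theta$, the intervals $I_j$, and a deterministic method that produces a point $u_n$ after $n$ projections, $n\le N$. The family $(e_j)$ can be chosen so that, on the set (6), each $u_n$ is orthogonal to $e_j$ and $Je_j$ for all $j\ge n$.*

**Proof:** Let $z_n$ be the argument of projection number $n+1$, and put $z_N=u_N$. The first $n$ answers determine $u_n$ and $z_n$. At that stage choose a unit vector $e_n$ orthogonal to

$$u_0,\dots,u_n,\quad z_0,\dots,z_n,\quad e_0,\dots,e_{n-1}$$

and to their images under $J$. Then $Je_n$ is orthogonal to the same vectors. If $n<N$, answer $z_n$ by (7) with the sum restricted to $j\le n$. This involves only vectors already chosen.

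When the construction is complete, $\langle z_n,f_j\rangle=0$ for all $j>n$. Since $P_{I_j}0=0$, every answer equals $P_Cz_n$. □

For $q\in(0,1)$ consider the point

$$x^*=e_0+\sum_{j=1}^Nq^jf_j=\sum_{j=0}^{N-1}q^j(e_j+qJe_j)+\theta q^Ne_N.\tag{8}$$

Direct calculation gives

$$\langle x^*,f_j\rangle=q^j\|f_j\|^2,\qquad\langle Jx^*,f_j\rangle=\begin{cases}q^{j-1}-q^{j+1},&j<N,\\ q^{N-1},&j=N.\end{cases}\tag{9}$$

**Lemma 4.2.** *Let $q=\omega(c)$ with $c>0$, and let $\theta^2=(1+q^2)/(1-q^2)$. Then*

$$\langle Jx^*,f_j\rangle=c\,q^j\|f_j\|^2\quad(1\le j\le N).\tag{10}$$

*Moreover $\|x^*\|=\theta$. For $n\le N$, the component of $x^*$ in the closed span of $\{e_j,Je_j:j\ge n\}$ has norm $q^n\theta$.*

**Proof:** We have $\|f_j\|^2=2$ for $j<N$ and $\|f_N\|^2=2/(1-q^2)$. Thus (10) follows from (2) and (9). The squared norm of the stated component is

$$(1+q^2)\sum_{j=n}^{N-1}q^{2j}+\theta^2q^{2N}=\theta^2q^{2n}.$$

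The case $n=0$ gives $\|x^*\|=\theta$. □

We can now prove the main result. In both parts the operator is fixed in advance, and only $C$ depends on the method.

**Theorem 4.1.** *Let $1\le N\le\infty$. Consider a deterministic method that knows $A$ in full and produces $u_n$ after $n$ projections, $n\le N$.*

1. *For $A=\kappa I-\beta J$, there is a closed affine subspace $C$ such that the problem belongs to $\mathcal M$ and*
$$\|u_n-x^*\|\ge q_0^n\|u_0-x^*\|>0\quad\forall n\le N.$$
2. *For $A=-LJ$, there is a compact convex set $C$ such that the problem belongs to $\mathcal Q$ and*
$$\|u_n-x^*\|\ge q_1^n\|u_0-x^*\|>0\quad\forall n\le N.$$
*If $N=1$, this problem belongs to $\mathcal P$.*

**Proof:** We use (6) and (8), with $q$ and $\theta$ as in Lemma 4.2. Lemmas 4.1 and 4.2 give $\|u_n-x^*\|\ge q^n\|x^*\|$. It remains to choose $c$ and the intervals so that $x^*$ solves a problem of the required class.

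For the first part, take $c=\kappa/\beta$ and $I_j=\mathbb R$, so that $q=q_0$. We have $\langle Ax,x\rangle=\kappa\|x\|^2$ and $\|Ax\|=L\|x\|$. By (9) and (10),

$$\langle Ax^*,f_j\rangle=(\kappa-\beta c)\,q^j\|f_j\|^2=0$$

for all $j$. Hence $x^*$ solves (1), and the problem belongs to $\mathcal M$.

For the second part, take $c=k$, $q=q_1$ and $I_j=[0,q^j]$. Then $C$ is compact, and $\langle Ax^*,f_j\rangle=-\kappa q^j\|f_j\|^2$. Since $A$ is skew, every $x=e_0+\sum t_jf_j\in C$ satisfies

$$\begin{aligned}\langle Ax,x-x^*\rangle=\langle Ax^*,x-x^*\rangle&=\kappa\sum_jq^j(q^j-t_j)\|f_j\|^2\\&\ge\kappa\sum_j(q^j-t_j)^2\|f_j\|^2=\kappa\|x-x^*\|^2.\end{aligned}$$

This proves both (1) and (3).

Finally, let $N=1$ in the second part. Then $\langle Ax,f_1\rangle=-\kappa q\|f_1\|^2$ throughout the segment $C$. If $x,y\in C$ and $\langle Ax,y-x\rangle\ge0$, then $y-x=-tf_1$ with $0\le t\le q$. Consequently

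$$\langle Ay,y-x\rangle=\kappa qt\|f_1\|^2\ge\kappa\|y-x\|^2.\qquad□$$

**Remark 4.1.** *Consider deterministic methods with one projection per iteration. By Theorems 3.1 and 4.1, the least $\delta$ for which such a method can guarantee*

$$\|u_{n+1}-x^*\|\le\delta\|u_n-x^*\|\quad\forall n\ge0$$

*is $q_1$ on $\mathcal P$ and $q_0$ on $\mathcal M$. In [17] the inequality is required only for large $n$. Even then $\delta\ge q_0$, by the case $N=\infty$. Note that $q_1-q_0=O(k^3)$.*

Next we count evaluations of $A$.

**Theorem 4.2.** *Consider a deterministic method that uses at most $M$ evaluations of $A$ and a bounded number of projections. There is a problem in $\mathcal Q$, with $A$ affine, on which*

$$\|\hat x-x^*\|\ge q_2^M\|u_0-x^*\|>0.$$

**Proof:** Write $q=q_2$, so that $L(q^{-1}-q)=\kappa$. For an orthonormal sequence $(e_j)_{j\ge1}$ put

$$Ax=-L\Big(e_1+\sum_{j\ge1}\langle x,e_j\rangle e_{j+1}\Big),\qquad C=\Big\{\sum_{j\ge1}s_jq^je_j:0\le s_j\le1\Big\},\qquad x^*=\sum_{j\ge1}q^je_j.$$

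The operator is $L$-Lipschitz. Since $\langle Ax^*,e_j\rangle<0$ for all $j$, the point $x^*$ solves (1).

Let $x\in C$ and set $s_0=1$. Using $s_{j-1}(1-s_j)\ge(1-s_j)-(1-s_{j-1})$ and summing by parts, we obtain

$$\begin{aligned}\langle Ax,x-x^*\rangle&=L\sum_{j\ge1}q^{2j-1}s_{j-1}(1-s_j)\ge L\sum_{j\ge1}(q^{2j-1}-q^{2j+1})(1-s_j)\\&=\kappa\sum_{j\ge1}q^{2j}(1-s_j)\ge\kappa\|x-x^*\|^2.\end{aligned}$$

Thus the problem belongs to $\mathcal Q$.

We choose $e_i$ when the $i$-th evaluation is requested. It is taken orthogonal to $e_1,\dots,e_{i-1}$ and to all points submitted so far to either oracle, including the current one. When the method stops, we choose the remaining vectors orthogonal to all submitted points and to $\hat x$.

With these choices, the $i$-th value of $A$ and every projection before the next evaluation depend only on $e_1,\dots,e_i$. So the answers can be given online and agree with the final problem. Since $\hat x\perp e_j$ for $j>M$, we get

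$$\|\hat x-x^*\|^2\ge\sum_{j>M}q^{2j}=q^{2M}\|x^*\|^2.\qquad□$$

We now collect the upper and lower bounds.

**Theorem 4.3.** *Let $H$ be infinite dimensional, $0<\kappa<L$, $N\ge1$ and $\lambda=\ln(1/\varepsilon)>0$. For deterministic methods:*

1. $E_N(\mathcal M)=q_0^N\le E_N(\mathcal P)\le E_N(\mathcal Q)=q_1^N$, *and* $E_1(\mathcal P)=q_1$.
2. *We have*
$$\Big\lceil\frac{\lambda}{\operatorname{artanh}k}\Big\rceil=N_{\mathcal M}(\varepsilon)\le N_{\mathcal P}(\varepsilon)\le N_{\mathcal Q}(\varepsilon)=\Big\lceil\frac{\lambda}{\operatorname{arsinh}k}\Big\rceil.$$
*If $L/\kappa\ge\max\{2,\lambda\}$, each of these numbers differs from $\lceil\lambda L/\kappa\rceil$ by at most one.*
3. $M_{\mathcal Q}(\varepsilon)-\lceil\lambda/\operatorname{arsinh}(k/2)\rceil\in\{0,1\}$.

**Proof:** All but the last sentence of part 2 follows from Theorems 3.1, 4.1 and 4.2. For $k\le1/2$ we have

$$k-\frac{k^3}6\le\operatorname{arsinh}k\le k\le\operatorname{artanh}k\le k+\frac{4k^3}9.$$

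Hence

$$\frac1k-\frac{4k}9\le\frac1{\operatorname{artanh}k}\le\frac1{\operatorname{arsinh}k}\le\frac1k+\frac k5.$$

Multiply by $\lambda$ and use $\lambda k\le1$. □

**Remark 4.2.** *Given $\delta>0$, choose $\gamma$ and $\mu$, independently of $L$ and $\kappa$, with $(1+\mu)/(\gamma\mu)\le1+\delta$. If $\tau_0\ge\mu/L$, the safeguarded Algorithm 2.1 reaches accuracy $\varepsilon$ within*

$$\big((1+\delta)L/\kappa+O_\delta(1)\big)\ln(1/\varepsilon)+m+1$$

*iterations. Each uses one projection and two evaluations. The leading term is therefore within a factor $1+\delta$ of the optimal number of projections on all three classes, and of the optimal number of evaluations on $\mathcal Q$.*

**Remark 4.3.** *The construction also covers merely monotone $L$-Lipschitz operators. Let $R=\sup_{x\in C}\|x-u_0\|<\infty$, require $\hat x\in C$, and put $G(\hat x)=\sup_{x\in C}\langle Ax,\hat x-x\rangle$.*

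*Lemma 2.1 remains valid for $\kappa=0$. Summing it along Algorithm 3.1 with $(s,\ell,q)=(0,L,1)$ shows that the average of $v_0,\dots,v_{N-1}$ satisfies the classical bound $G\le LR^2/(2N)$, compare [12]. No deterministic method with $N$ projections has a smaller constant.*

*Indeed, take $N$ finite, $A=-LJ$, $I_j=[0,1]$, and $q=1$ in (8) and (9). Then $R^2=2N+\theta^2$. By Lemma 4.1, a feasible output has $t_N=0$, so (9) gives $G(\hat x)\ge\langle Ax^*,\hat x-x^*\rangle=L$. Now let $\theta\to0$.*

We finish by extending the projection bound on $\mathcal M$, and hence on $\mathcal P$, to randomized methods with measurable rules.

**Theorem 4.4.** *Let $1\le N<\infty$ and $\delta>0$. There are a finite dimensional space and a random affine subspace $C$ of it with the following property. For $A=\kappa I-\beta J$, the norm $\|x^*\|$ is a positive constant, and every randomized method that knows $A$ and uses $N$ projections satisfies*

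$$\mathbb E\|\hat x-x^*\|^2\ge(1-\delta)\,q_0^{2N}\|u_0-x^*\|^2.$$

**Proof:** **Step 1.** Let $Y=\mathbb C^{N+1}$, with its real inner product and standard basis $e_0,\dots,e_N$, and let $J$ be multiplication by $i$. Define $\theta$ and $f_j$ as in the first part of Theorem 4.1, and write $y^*$ for the point (8). Let $V$ be the real span of the $f_j$. On $H=Y^p$, with $p$ to be chosen, put

$$C_0=(e_0+V)\times V^{p-1},\qquad C=UC_0,$$

where $U$ is a Haar distributed unitary map. Since $U$ commutes with $A$, the solution is $x^*=U(y^*,0,\dots,0)$, and $\|x^*\|=\theta$. Also

$$P_{C_0}z=(e_0,0,\dots,0)+\Pi z,$$

where $\Pi$ applies $P_V$ to each factor. By conditioning on its random choices, we may assume that the method is deterministic. Denote its queries by $z_0,\dots,z_{N-1}$ and its output by $z_N$.

**Step 2.** We sample $U$ gradually, using independent standard complex Gaussian vectors $g_0,\dots,g_N\in H$. Let $W_n$ be the complex span of $U^{-1}z_j$ and $P_{C_0}U^{-1}z_j$ for $j<n$. Suppose that $U$ has been revealed on $W_n$. This determines $z_n$. By Haar invariance, the remaining part of $U$ is a uniformly distributed unitary map from $W_n^\perp$ onto $(UW_n)^\perp$.

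If $z_n$ has a nonzero component orthogonal to $UW_n$, the preimage of its direction is uniform on the unit sphere of $W_n^\perp$. We take this preimage to be the normalized projection of $g_n$ onto $W_n^\perp$. We then reveal $U$ at $P_{C_0}U^{-1}z_n$, using fresh randomness. In this coupling,

$$U^{-1}z_n\in W_n+\mathbb Cg_n\quad(0\le n\le N).\tag{11}$$

**Step 3.** Let $\Gamma$ be the space of all sums $\sum_{j=0}^NX_jg_j$, where each $X_j$ is a real linear map of $Y$ applied to every factor. It is invariant under $J$ and $\Pi$. Its real dimension is at most $D=4(N+1)^3$, and its law is invariant under permutations of the $p$ factors.

Let $Y_n$ be the complex span of $e_0,\dots,e_{n-1}$. For $n<N$ we have $P_VY_n\subset Y_{n+1}$. Induction with (11) gives $W_n\subset Y_n^p+\Gamma$ and $U^{-1}z_n\in Y_n^p+\Gamma$ for $n\le N$.

**Step 4.** Let $S:H\to\mathbb R^p$ record the inner product of each factor with $e_N$. This map is nonexpansive and vanishes on $Y_N^p$. Hence $SU^{-1}z_N\in F:=S\Gamma$, whereas $SU^{-1}x^*=\theta q_0^N\xi$ with $\xi=(1,0,\dots,0)$. By permutation invariance,

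$$\mathbb E\|P_F\xi\|^2=\frac{\mathbb E\dim F}{p}\le\frac Dp.$$

Therefore $\mathbb E\|z_N-x^*\|^2\ge\theta^2q_0^{2N}(1-D/p)$. It remains to take $p\ge D/\delta$. □

## 5 Illustrations

Table 1 evaluates the formulas of Theorem 4.3. In its last two rows the bounds determine the projection complexity of $\mathcal P$ exactly.

Table 1: Optimal numbers of projections and evaluations for $\varepsilon=10^{-6}$

| $L/\kappa$ | $N_{\mathcal M}$ | $N_{\mathcal P}$ | $N_{\mathcal Q}$ | $M_{\mathcal Q}$ |
|---|---|---|---|---|
| 2 | 26 | 26 to 29 | 29 | 56 or 57 |
| 10 | 138 | 138 or 139 | 139 | 277 or 278 |
| 100 | 1382 | 1382 | 1382 | 2764 or 2765 |
| 1000 | 13816 | 13816 | 13816 | 27632 or 27633 |

**Example 5.1.** The leading constant of Theorem 3.2 on $\mathcal M$ is sharp for all $\gamma$ and $\mu$. Take $H=\mathbb C$, $C=\mathbb R$, $Ax=(\kappa-i\beta)x$, $\tau_0=\mu/L$ and $u_0=1$. The solution is $0$, and the stepsize never changes. For real $u_n\ne0$,

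$$v_n=(1-\mu k)u_n,\qquad\eta_n=\frac{1-\mu k}{1-2\mu k+\mu^2}.$$

The half-plane $T_n$ has boundary $\mathbb R$, and the point projected in Step 2 lies outside it. Hence $u_{n+1}$ is real, and

$$\frac{u_{n+1}}{u_n}=1-\frac{\gamma\mu k(1-\mu k)^2}{1-2\mu k+\mu^2}=1-\frac{\gamma\mu}{1+\mu^2}\,k+O(k^2).$$

The first experiment in [17] uses $\gamma=1$ and $\mu=0.9$. As $k\to0$, this choice needs about $2.01$ times the optimal number of projections in the worst case on $\mathcal M$. For $\gamma=1.9$ and $\mu=0.9$, Theorem 3.2 bounds the corresponding ratio by $10/9$, even on $\mathcal Q$.

**Example 5.2.** The safeguard is needed for (4). Fix $\tau_0>0$ and $\delta\in(0,1)$. In $\mathbb R^2$ take

$$C=\{x:x_2\ge0\},\qquad Ax=\frac{1+\delta}{\tau_0}\big(x+(0,1)\big),\qquad u_0=(1,0).$$

The problem belongs to $\mathcal M$ with $\kappa=1/\tau_0$ and $L=2/\tau_0$, and $x^*=0$. Algorithm 2.1 gives $v_0=(-\delta,0)$, $T_0=C$ and $\eta_0=-1/\delta$. Therefore

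$$u_1=\Big(1-\gamma(1+\delta),\ \frac{\gamma(1+\delta)}{\delta}\Big),$$

which is unbounded as $\delta\to0$. Without the safeguard, the iterates thus admit no bound in terms of $L$, $\kappa$, the parameters and $\|u_0-x^*\|$. This is consistent with [17], whose statements are asymptotic.

## 6 Conclusions

For deterministic methods in infinite dimensional Hilbert spaces, we found the exact minimax error after $N$ projections for Lipschitz VIs that are strongly monotone or quasi-strongly monotone. For the strongly pseudomonotone class of [17], we found the best Q-linear factor valid at every iteration. We also determined the number of projections for that class to within one when $L/\kappa\ge\max\{2,\ln(1/\varepsilon)\}$. The factor in [17, Theorem 3.2] can be improved to $1-c\kappa/L$ for any $c<1$ when $\kappa/L$ is small and the parameters are suitable. No deterministic method with one projection per iteration achieves a constant $c>1$.

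Two questions remain open. For $N\ge2$ we have only placed $E_N(\mathcal P)$ between $q_0^N$ and $q_1^N$. The evaluation bound of Theorem 4.2 is proved for $\mathcal Q$ only, and we have not determined its leading constant for $\mathcal P$ or $\mathcal M$.
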